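# Dimension free output identification for axis parallel boxes

Claude

*Autonomous unpublished manuscript*

**Abstract** Fine and Mansour showed that when $m$ axis parallel boxes, each of probability at least $\epsilon$, partition $[0,1]^d$, active sampling finds a point in every box with $O(md\log(d/\epsilon))$ examples. We ask whether the factor $d$ is caused by the boxes or by the distribution, and show that it disappears when the coordinates are independent. We prove: (1) A tight bound of $\Theta(m\log(1/\epsilon))$ examples for unknown continuous product distributions, with no dependence on $d$. (2) A deterministic algorithm that learns any partition of the grid $\{1,\dots,N\}^d$ into $m$ boxes from $O(m\log(mdN))$ membership queries. (3) A bound of $(mdN)^{O(m)}$ on the number of such partitions.

**Keywords** Active sampling · Output identification · Membership queries · Box partitions · Product distributions

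## 1 Introduction

In the output identification task of Fine and Mansour (2007), an unknown function takes $m$ values, each with probability at least $\epsilon$, and we need an input for each value. The algorithm may sample from the input distribution conditioned on any region it chooses. The motivation comes from verification, where every scenario on a list has to be exercised at least once.

Fine and Mansour obtained $O(m\log(1/\epsilon))$ examples for $m$ intervals on a line, and $O(md\log(d/\epsilon))$ examples for a partition of $[0,1]^d$ into $m$ boxes. The factor $d$ looks inevitable, since the boxes have $2dm$ facets. However, their analysis pays for each facet separately, while boxes that fill a cube without gaps must have many aligned facets. Does a box in a partition really cost more than an interval?

Our main result is that under a product distribution it does not. For any unknown product distribution without atoms in its marginals, $O(m\log(1/\epsilon))$ examples suffice in expectation, in every dimension (Theorem 3). This is optimal already for the uniform distribution (Theorem 4). The partition is arbitrary and need not come from a decision tree. Some assumption on the distribution is needed, since dependent coordinates can force $\Omega(d)$ examples for two boxes.

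The proof rests on two results about the grid $\{1,\dots,N\}^d$. The first is that a partition into $m$ boxes can be described by $O(\log(mdN))$ bits per box, although a single box requires $\Theta(d\log N)$ bits (Theorem 1). The second is that the partition can be learned exactly from $O(\log(mdN))$ membership queries per box (Theorem 2). The optimal algorithms do not run in polynomial time. In the appendix we give a polynomial time algorithm which, under the uniform distribution, loses a factor of $\log m$.

The closest earlier work is that of Hoory and Margalit (2008), who treat the case $N=2$. They learn a partition of $\{0,1\}^d$ into $m$ subcubes from an expected $O(m\log d)$ queries, and show that this is tight. Their bound is better than ours when $m$ is superpolynomial in $d$. On the hypercube each coordinate has only one place where a box can end, so there are no thresholds to locate.

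For general $N$, the bounds we know of are all at least linear in $md$. A binary search for every facet takes $O(md\log N)$ queries. For the leaves of a decision tree, the extraction algorithm of Tramèr et al. (2016) takes $O(m^2d\log N)$ queries, and Sander et al. (2026) reach $O(md+m\log N)$ with the help of a side channel. Beimel and Kushilevitz (1998) learn unions of disjoint boxes in polynomial time, using equivalence queries as well.

Black et al. (2026) study the labeling of an arbitrary pool of $s$ points by $m$ boxes. They show that $\Theta(md\log(s/md))$ queries are needed even for disjoint boxes, once $m\ge 2^d$. Our setting differs in that the boxes cover the domain and the domain is a product.

Special partitions have been enumerated in higher dimensions, notably guillotine partitions (Ackerman et al. 2006) and mosaic floorplans (Bonichon et al. 2025). Both have a recursive structure, which we do not assume.

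We borrow two standard techniques. One is the halving algorithm (Littlestone 1988) and its simulation by membership queries (Hegedüs 1995). The direct simulation may spend order $m$ queries per halving, and our contribution is to make the amortized cost constant. The other is the random grouping of coordinates, familiar from junta testing (Fischer et al. 2004).

## 2 The model

We write $[N]=\{1,\dots,N\}$, and logarithms are to base 2. A *box* is a product of nonempty intervals, called its *sides*. The target $f:[0,1]^d\to[m]$, with $m\ge2$, is such that every $f^{-1}(a)$ is a box. Each of these boxes has probability at least $\epsilon$ under a distribution $D$, so $m\le1/\epsilon$. The algorithm knows $m$ and $\epsilon$.

The *induced distribution example oracle* receives a set $Y$ that meets the support of $D$. It returns $\langle x,f(x)\rangle$, where $x$ is drawn from $D$ conditioned on $Y$. In particular $Y$ may be a single point of the support, and we call this a *membership query*. The *active sample complexity* is the number of calls made until all $m$ values have been seen.

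For $N\ge2$, let $\mathcal G(m,d,N)$ be the class of functions $g:[N]^d\to[m]$ such that every nonempty $g^{-1}(a)$ is a box of the grid. These boxes are the *cells* of $g$. The *lower corner* and *upper corner* of a box are its coordinatewise minimum and maximum. We write $e_i$ for the $i$-th unit vector, and set
$$\lambda=\lceil\log(2mdN)\rceil .$$

## 3 Partitions of a grid into boxes

In this section we derive three elementary properties of boxes, and then bound the size of $\mathcal G(m,d,N)$.

### 3.1 Basic properties

A *cut* of $g$ is a pair $(i,t)$, with $t\ge2$, such that the lower corner of some cell has $i$-th coordinate $t$. If $y$ and $y'$ differ only in coordinate $i$, with $y_i<y'_i$ and $g(y)\ne g(y')$, then the cell of $y'$ gives a cut $(i,t)$ with $y_i<t\le y'_i$. For $N=2$ the next statement follows from Tarsi's lemma (Aharoni and Linial 1986).

**Lemma 1** *A function in $\mathcal G(m,d,N)$ has at most $m-1$ cuts.*

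*Proof* Among the cells that give rise to a cut, charge the cut to the one whose lower corner is lexicographically first. The cell of $(1,\dots,1)$ is never charged, so it suffices to show that no cell is charged twice.

Suppose that a cell with lower corner $p$ is charged for $(i,p_i)$ and $(j,p_j)$, where $i\ne j$. The cell of $p-e_i$ has a lower corner $q\le p-e_i$, which precedes $p$. By the charging rule $q_j\ne p_j$, so $q_j<p_j$, and this cell contains $p-e_i-e_j$. By symmetry, so does the cell of $p-e_j$. Hence one cell contains both $p-e_i$ and $p-e_j$, and therefore also $p$. This contradicts $p$ being a lower corner. □

**Lemma 2** *A linear space of real functions on $[N]^d$ of dimension $r$ contains the indicator functions of at most $r^2$ boxes.*

*Proof* The lower corner of a box is its lexicographically first point, so boxes with distinct lower corners have linearly independent indicators. Thus at most $r$ lower corners occur, and similarly at most $r$ upper corners. The two corners determine the box. □

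For a box $A$ and a direction $u\in\{\pm e_1,\dots,\pm e_d\}$, the *layer* of $A$ in direction $u$ is $(A+u)\setminus A\subset\mathbb Z^d$. Given a family $\mathcal U$ of boxes, we say that the direction $u$ of $A$ is *covered* if this layer is contained in $\bigcup\mathcal U$.

**Lemma 3** *Every nonempty family $\mathcal U$ of at most $m$ boxes has a member with at most $\log m$ covered directions.*

*Proof* For $\sigma\in\{-1,1\}^d$, let $x$ maximize $\sum_i\sigma_ix_i$ over $\bigcup\mathcal U$, and let $A_\sigma$ be a member containing $x$. No point $x+\sigma_ie_i$ lies in $\bigcup\mathcal U$, so none of the directions $\sigma_ie_i$ of $A_\sigma$ is covered. Consequently a box with $c$ covered directions equals $A_\sigma$ for at most $2^{d-c}$ vectors $\sigma$. Some box equals $A_\sigma$ for at least $2^d/m$ vectors. □

### 3.2 The number of partitions

We describe a partition by sweeping it, and describe each slice recursively. We cannot afford to state where every box ends. Instead, the decoder carries each box into the next slice as a candidate. If two candidates overlap then one of them has ended, and a single bit tells which.

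A *flat* is a subset of $[N]^d$ obtained by fixing some of the coordinates. Let $L(0)=0$, and for $k\ge1$ let
$$L(k)=2k\log k+(6k-4)\lambda .$$

**Lemma 4** *Let $Q$ be a flat, $\mathcal B$ a set of $k$ boxes in $Q$, and $\mathcal C$ a list of boxes in $Q$, called candidates, with $k+|\mathcal C|\le m$. Suppose that each candidate is designated true or false, and that $\mathcal B$ together with the true candidates partitions $Q$. Let $w$ be the number of false candidates. Then a decoder that knows $Q$, $\mathcal C$ and $k$ can recover $\mathcal B$ and the designations from a message of at most $w+L(k)$ bits, and can recognize the end of the message.*

*Proof* We use induction on $k$.

Let $k=0$. As long as two remaining candidates intersect, the decoder takes the first such pair. At least one of the two is false. One bit names a false one, and it is deleted. The true candidates cover $Q$, so when no intersecting pair remains, no false candidate remains. This takes $w$ bits.

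Let $k=1$. The indicator of the unknown box is $1_Q$ minus the indicators of the true candidates. It therefore lies in the span of $1_Q$ and the indicators of all candidates, a known space of dimension at most $m$. By Lemma 2 the box can be named with $2\lambda$ bits. We add it as a true candidate and proceed as for $k=0$.

Let $k\ge2$. Choose a coordinate $i$ in which the members of $\mathcal B$ do not all have the same side. This coordinate is not fixed in $Q$. We sweep it either upwards or downwards, so that each member has a *start* and an *end*. Let $k_t$ be the number of members that start at $t$, and let $\hat k=\max_tk_t$. Let $t^*$ be a most common end, and $k^*$ the number of members that end there.

Reversing the sweep exchanges $\hat k$ and $k^*$, so we can choose the direction such that $\hat k\le k^*$. Then $\hat k<k$, since otherwise all the sides would be equal. Hence the number $r$ of distinct starts is at least 2.

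The message begins with $i$, the direction, $t^*$ and $k^*$, which together take $\lambda$ bits. It continues with the $r$ pairs $(t,k_t)$ having $k_t>0$, at $\lambda$ bits each. This list is complete when the $k_t$ sum to $k$.

Next we describe the slices $Q_t=\{x\in Q:x_i=t\}$, for all $t\in[N]$, in the order of the sweep. Immediately after slice $t^*$ we *announce* which $k^*$ of the members meeting it end there, using $\lceil\log\binom k{k^*}\rceil$ bits. Slice $Q_t$ is described by the induction hypothesis. Its unknown boxes are the sections of the $k_t<k$ members that start at $t$. Its candidates are of two kinds:

- (a) $C\cap Q_t$, for each $C\in\mathcal C$ that meets $Q_t$ and was not found false in an earlier slice. It has the designation of $C$.
- (b) For each member of $\mathcal B$ that meets the previous slice and has not been announced, its section there, moved to $Q_t$. It is true if and only if the member meets $Q_t$.

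The decoder knows these candidates from the earlier slices. The unknown boxes and the true candidates partition $Q_t$. Each element of $\mathcal B$ or $\mathcal C$ contributes at most one box, so there are at most $m$ boxes in all. Thus the induction hypothesis applies. After the last slice the decoder knows the section, start and end of each member of $\mathcal B$, and the designation of each candidate in $\mathcal C$.

It remains to bound the length. A false candidate of $\mathcal C$ appears in only one slice. A member of $\mathcal B$ produces a false candidate at most once, and never if it ends at $t^*$. So the slices have at most $w+k-k^*$ false candidates in total. Put
$$\Delta=\sum_{t:k_t>0}k_t\log\frac k{k_t}.$$
All the $k_t$ except one largest are at most $k/2$, so $k-k^*\le k-\hat k\le\Delta$.

We also have $\log\binom k{k^*}\le\Delta$. If $\hat k\le k/2$, this holds because $\Delta\ge k$. Otherwise $k^*\ge\hat k>k/2$, and
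$$\binom k{k^*}\le\binom k{\hat k}\le\frac{k!}{\prod_tk_t!}\le2^\Delta .$$
Since $\sum_tL(k_t)=2k\log k-2\Delta+(6k-4r)\lambda$, the length of the message is at most
$$(r+1)\lambda+(\Delta+1)+(w+\Delta)+\sum_tL(k_t)\le w+2k\log k+(6k-3r+2)\lambda .$$
This is at most $w+L(k)$, because $r\ge2$. □

Take $Q=[N]^d$ and $\mathcal C$ empty. Lemma 4 shows that there are at most $2^{L(k)}$ partitions into $k\le m$ boxes. Each can be labeled in at most $m^m$ ways, and summing over $k$ gives our first theorem.

**Theorem 1** $\log|\mathcal G(m,d,N)|\le9m\lceil\log(2mdN)\rceil$.

## 4 Exact learning with membership queries

In this section the target is a function $g\in\mathcal G=\mathcal G(m,d,N)$, and any point of the grid may be queried. A hypothesis can be verified by querying two corners of each cell, but repeating this after every error would take a quadratic number of queries. We use Lemma 3 to verify the cells in an order that makes most of the work permanent.

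### 4.1 Plurality algorithm

Let $V$ be the set of functions in $\mathcal G$ that agree with all the answers so far. Let $C^a$ be the smallest box containing the queried points of value $a$, or the empty set if there are none. Every function in $V$ equals $a$ on $C^a$. The algorithm also *marks* some pairs $(a,u)$ of a value and a direction. Initially no pair is marked.

The algorithm works in rounds. At the beginning of a round, let $h(x)$ be a most common value at $x$ among the functions in $V$. Note that $C^a\subseteq h^{-1}(a)$. An answer that differs from $h$ is a *mistake*, and it ends the round at once. Each round performs one of two steps.

*Step 1.* Suppose that $h(x)=h(y)\ne h(v)$ for some $x,y$ and some $v$ in the smallest box containing $x$ and $y$. Query these three points. One of the answers must be a mistake.

If Step 1 does not apply, then every nonempty $h^{-1}(a)$ is closed under coordinatewise minimum and maximum, and contains all the points between its least and greatest elements. Hence $h\in\mathcal G$.

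*Step 2.* Let $\mathcal U$ be the family of cells $h^{-1}(a)$ that differ from $C^a$. If $\mathcal U$ is empty, stop and output $h$. Otherwise choose, by Lemma 3, a cell $A=h^{-1}(a)\in\mathcal U$ with at most $\log m$ covered directions.

- (i) Query the lower and upper corners of $A$. If neither is a mistake, mark $(a,u)$ for every direction $u$ that is not covered.
- (ii) For each $u$ such that $(a,u)$ is still unmarked, query $c+u$, where $c$ is the upper corner if $u$ is positive and the lower corner otherwise. If this is not a mistake, mark $(a,u)$.

The points queried in (ii) lie in the grid, since their directions are covered.

### 4.2 Analysis

When the algorithm stops, every cell of $h$ is one of the boxes $C^a$. Hence $h=g$, and a point has been queried in every cell. To bound the number of queries we first show that the marks are reliable.

**Claim** *If $(a,u)$ is marked, then for every function in $V$, the cell of value $a$ does not extend beyond $C^a$ in direction $u$.*

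*Proof* Since $V$ only shrinks and $C^a$ only grows, it suffices to consider the time of the marking. At that time $C^a=A$. A box that contains $A$ and extends beyond it in direction $u$ contains the whole layer of $A$ in this direction.

If the mark is made in (i), the layer has a point outside $\bigcup\mathcal U$. This point is either outside the grid or in some $C^b$ with $b\ne a$. If the mark is made in (ii), the layer has a queried point of value $h(c+u)\ne a$. In both cases the cell cannot contain the layer. □

A round with a mistake at least halves $V$, since a value other than the chosen plurality value has at most half of the votes. By Theorem 1 there are at most $9m\lambda$ such rounds.

A round that makes queries but no mistake ends with all the directions of its value $a$ marked. By the claim, all functions in $V$ then have $C^a$ as their cell of value $a$. So $h^{-1}(a)=C^a$ from then on, and $a$ is never chosen again. There are at most $m$ such rounds.

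The first time that (i) succeeds for a value $a$, it leaves at most $\log m$ directions of $a$ unmarked. Hence, over the whole execution, at most $m\log m$ queries of type (ii) are not mistakes. Apart from these, a round makes at most three queries. The total is at most $3(9m\lambda+m)+m\log m\le31m\lambda$, which proves the following.

**Theorem 2** *The plurality algorithm is deterministic and learns every function in $\mathcal G(m,d,N)$ exactly from at most $31m\lceil\log(2mdN)\rceil$ membership queries. It queries a point in every cell.*

To compare with a lower bound, assume $m\le N^{\lfloor d/2\rfloor}$. Use the first $\lfloor d/2\rfloor$ coordinates to split the grid into $\lfloor m/2\rfloor$ fixed boxes. Split each of these into two cells, with fixed labels, by an arbitrary threshold on one of the other coordinates. This gives $(\lceil d/2\rceil(N-1))^{\lfloor m/2\rfloor}$ functions, and each query has at most two possible answers. So Theorem 2 is optimal up to a constant whenever, in addition, $m$ is polynomial in $dN$.

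## 5 Product distributions

We return to output identification on $[0,1]^d$. Let $D=D_1\times\dots\times D_d$, where the $D_i$ are unknown and have no atoms. We define a random grid that is likely to meet every box. Sampling all of it would be too expensive, so we reveal only the part that the plurality algorithm needs.

### 5.1 A random grid

Call a coordinate *relevant* if some box of $f$ has a side other than $[0,1]$ in it. For each relevant coordinate there are two points that differ only there and have different values. Restricting $f$ to a finite grid containing all these points, Lemma 1 shows that at most $m-1$ coordinates are relevant.

Set
$$n=2m^2,\qquad H=\lceil\log_{4/3}(4m^2/\epsilon)\rceil,\qquad N=2^H-1 .$$
View $[N]$ as a complete binary search tree with $H$ levels. For $t\in[N]$, let $l(t)<t<r(t)$ be its nearest ancestors on the two sides, using $0$ or $N+1$ when there is none. Thus $t=(l(t)+r(t))/2$.

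For each $i\in[d]$, put $z_i(0)=0$ and $z_i(N+1)=1$. Going down from the root, draw $z_i(t)$ from $D_i$ conditioned on the interval between $z_i(l(t))$ and $z_i(r(t))$. Almost surely all these intervals have positive probability, and all the values drawn lie in the support of $D_i$.

Finally, choose $\pi:[d]\to[n]$ uniformly at random, and define, for $y\in[N]^n$,
$$g(y)=f\big(z_1(y_{\pi(1)}),\dots,z_d(y_{\pi(d)})\big).$$

**Lemma 5** *The function $g$ belongs to $\mathcal G(m,n,N)$, and with probability at least $1/2$ it takes all $m$ values.*

*Proof* Each $z_i$ is increasing, so the preimage of a box is a box or empty. This proves the first part.

With probability at least $1-\binom m2/n\ge3/4$, the map $\pi$ is one-to-one on the relevant coordinates. In that case $g$ takes all the values, provided that in each relevant coordinate $i$, the side of every box contains some $z_i(t)$ with $t\in[N]$.

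Fix such a side $J$, and note that $D_i(J)\ge\epsilon$. Walk down from the root, moving towards $J$ as long as the values drawn miss it. Each step multiplies the probability of the current interval by at most $\max(U,1-U)$, where $U$ is a fresh uniform variable on $[0,1]$. This factor has mean $3/4$. If all $H$ values miss $J$, then the final interval still has probability at least $\epsilon$. By Markov's inequality this happens with probability at most $(3/4)^H/\epsilon\le1/(4m^2)$. There are fewer than $m^2$ sides to consider. □

### 5.2 Upper bound

For each $j\in[n]$ we maintain a set $S_j\subseteq[N]$ of *open* values, closed under taking ancestors. To *open* $t$ in coordinate $j$ is to reveal $z_i(t)$ for all $i\in\pi^{-1}(j)$.

Once the ancestors of $t$ are open, this takes one oracle call. We restrict each $x_i$, $i\in\pi^{-1}(j)$, to the interval between $z_i(l(t))$ and $z_i(r(t))$, and read off the coordinates of the example. Since $D$ is a product, they have the correct distribution given everything revealed so far. We may therefore regard the whole grid, and $g$, as drawn in advance.

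We begin by opening the paths from the root to $1$ and to $N$, in all coordinates simultaneously. This takes $2H-1$ calls. At any time, $g$ can be evaluated at a point of $G=S_1\times\dots\times S_n$ by one membership query.

We run the plurality algorithm for $\mathcal G(m,n,N)$, modified so that it queries only points of $G$. Each round performs the first of the following steps that applies.

*Step A.* Step 1, with $x,y,v\in G$.

*Step B.* Suppose that $y,y'\in G$ differ only in coordinate $j$, where they take consecutive values $s<s'$ of $S_j$, and that $s'>s+1$ and $h(y)\ne h(y')$. Query $y$ and $y'$. If neither is a mistake, open $t=(s+s')/2$ in coordinate $j$. (Here $s=l(t)$ and $s'=r(t)$, so the ancestors of $t$ are open.)

*Step C.* Let $\bar h(y)$ be the value of $h$ at the point obtained by rounding each $y_j$ down to $S_j$. Perform Step 2 with $\bar h$ in place of $h$.

**Claim** *In Step C, $\bar h\in\mathcal G(m,n,N)$, the corners of its cells lie in $G$, and all the queries lie in $G$.*

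*Proof* Since Step A does not apply, every nonempty $h^{-1}(a)\cap G$ is a product of sets of consecutive elements of the $S_j$. Its preimage under rounding is a box. Let $s$ be the largest value that $h^{-1}(a)\cap G$ takes in coordinate $j$. If $s<N$, then $h$ changes between $s$ and the next open value. Since Step B does not apply, that value is $s+1$. Similarly, if the smallest value $s'$ exceeds $1$, then $s'-1$ is open. Hence the corners of the cell lie in $G$, and so do the points $c+u$ that are inside the grid. □

The functions $\bar h$ and $h$ agree on $G$. So a mistake still halves $V$, and $C^a\subseteq\bar h^{-1}(a)$. Also, $h^{-1}(a)=C^a$ implies $\bar h^{-1}(a)=C^a$, because the corners of that cell lie in $G$. The analysis of Sect. 4.2 therefore applies unchanged to all the rounds that do not open a value. They make $O(m\log(mnN))$ queries in total, and on termination every value of $g$ has been seen.

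When Step B opens a value we have $g(y)\ne g(y')$, so $g$ has a cut $(j,t')$ with $s<t'\le s'$. The opening halves the gap of $S_j$ that contains this cut, which can happen at most $H$ times for each cut. By Lemma 1 there are at most $(m-1)H$ such rounds, and each makes three oracle calls.

Since $m\le1/\epsilon$, both $H$ and $\log(mnN)$ are $O(\log(1/\epsilon))$. Thus one execution makes $O(m\log(1/\epsilon))$ calls. By Lemma 5 it finds all $m$ values with probability at least $1/2$. If it does not, we start again with a new grid. We have proved our main theorem.

**Theorem 3** *For every $d$ and every unknown product distribution whose marginals have no atoms, partitions of $[0,1]^d$ into $m$ boxes can be output identified with expected active sample complexity $O(m\log(1/\epsilon))$. The implied constant is absolute.*

If the product distribution is known, atoms cause no difficulty. Take $N=\lceil1/\epsilon\rceil$, let $z_i(t)$ be the $t/(N+1)$ quantile of $D_i$, and apply Theorem 2 to $g$ directly.

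For the uniform distribution one can also avoid conditioning on sets of probability zero. Take $N=\lceil2/\epsilon\rceil$ and $z_i(t)=(t-U)/N$, with $U$ uniform on $(0,1)$. Replace each query point by the cube of radius $\eta=1/(16m^2N)$ around it. The answers are unchanged unless a grid value is within $\eta$ of an endpoint of a side in a relevant coordinate, which has probability at most $1/4$. An execution is abandoned if $V$ becomes empty or the bound of Theorem 2 is exceeded.

### 5.3 Lower bounds

When $D$ is known, an algorithm can draw its examples by itself. It therefore suffices to consider membership query algorithms, and by averaging we may fix their coins. In the first two examples $D$ is uniform. The cube is cut along the first coordinate into at most $m$ equal slabs. Some slabs are *active*, and each of the others is a single box.

**Example 1** Let $m\ge3$, $k=\lfloor(m-1)/2\rfloor$ and $K=\lfloor1/(m\epsilon)\rfloor$. Take $k$ active slabs and $m-2k-1$ others. Cut each active slab $s$ along the first coordinate into $K$ equal pieces, and choose $t_s$ uniformly and independently from $\{2,\dots,K-1\}$. The function $f_0$ gives the pieces before $t_s$ one fixed value and the remaining pieces another, using the values $1,\dots,m-1$ in all. The target is obtained by choosing a uniformly random active slab $s$ and giving its piece $t_s$ the value $m$.

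**Claim** *If $K\ge10$, the expected active sample complexity is $\Omega(m\log K)$.*

*Proof* Until it sees the value $m$, the algorithm runs as it does on $f_0$. Let $j=\lfloor\log(K-2)\rfloor-2$, and consider the first $\lfloor jk/4\rfloor$ queries on $f_0$. At most $k/4$ slabs receive more than $j$ of them.

Fix a slab $s$ and the thresholds of all the other slabs. The answers in $s$ are binary, so the first $j$ queries to $s$ come from a fixed set of fewer than $2^j$ points. They meet piece $t_s$ with probability at most $2^j/(K-2)\le1/4$. The chosen slab is independent of $f_0$, so the value $m$ is seen within these queries with probability at most $1/2$. □

The next example shows that a factor of $\log m$ is needed even when all the boxes have volume $\Omega(1/m)$.

**Example 2** Let $d\ge m$ and $k=2\lfloor m/5\rfloor$. Take $k$ active slabs and $m-5k/2$ others. Independently for each active slab $s$, choose a uniformly random pair of distinct coordinates $i_s,i'_s\in\{2,\dots,k+1\}$, and call the slab *special* with probability $1/2$. A point of the slab is *low* if $x_{i_s}\le1/2$. It is *hidden* if the slab is special, $x_{i_s}>1/2$ and $x_{i'_s}\le1/2$. Otherwise it is *high*.

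Let $E$ be the event that exactly $k/2$ slabs are special, so $\Pr[E]\ge1/(k+1)$. The target is drawn conditioned on $E$. It has $m$ boxes, each of volume at least $1/(4m)$. The hidden boxes receive $k/2$ reserved values in random order, and the other boxes have fixed values.

**Claim** *The expected active sample complexity is $\Omega(m\log m)$.*

*Proof* We may assume that $k$ is large. The algorithm can assign the reserved values by itself as the hidden boxes appear. So its first $q=\lfloor(k\log k)/20\rfloor$ queries form a decision tree with at most $3^q$ leaves. We run this tree without conditioning on $E$, and bound the probability that $E$ holds and all the values are found.

At a leaf, call an active slab *quiet* if no hidden point was seen in it. Our event requires that exactly $k/2$ slabs be quiet and that none of them be special. For a quiet slab $s$, let $I_s$ be the set of $i\in\{2,\dots,k+1\}$ such that, among the queries to $s$, we have $x_i>1/2$ exactly on those answered high. Reaching the leaf imposes a separate condition on each slab, and for a quiet slab this condition implies $i_s\in I_s$.

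Consider a leaf with $k/2$ quiet slabs. If at least $k/4$ of them have $|I_s|\le\sqrt k$, the leaf has probability at most $k^{-k/8}$.

Otherwise at least $k/4$ of them have $|I_s|>\sqrt k$. A slab that is not special gives the observed answers with probability $|I_s|/k$. A special slab gives them whenever $i_s,i'_s\in I_s$. So, given the leaf, the odds that such a slab is special are at least
$$\frac{|I_s|-1}{k-1}\ge\frac1{2\sqrt k},$$
and the slabs remain independent.

Altogether our event has probability at most
$$3^qk^{-k/8}+\Big(1+\frac1{2\sqrt k}\Big)^{-k/4}=o(1/k).$$
Conditioned on $E$, the algorithm therefore finishes within $q$ queries with probability $o(1)$. □

We have $\log(1/\epsilon)=\log m+\log(1/(m\epsilon))$, and at least $m$ examples are always needed. Together with the two claims this gives a matching lower bound.

**Theorem 4** *Let $m\ge3$ and $\epsilon\le1/(4m)$, and suppose that $d\ge m$ or $\epsilon\le1/m^2$. Then output identification of partitions into $m$ boxes, under the uniform distribution, requires expected active sample complexity $\Omega(m\log(1/\epsilon))$.*

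**Example 3** Independence cannot be dropped from Theorem 3. Let $D$ be uniform on $\{0,e_1,\dots,e_d\}$, and let the two boxes be $\{x_i\le1/2\}$ and $\{x_i>1/2\}$ for a random $i$. Here $m=2$ and $\epsilon=1/(d+1)$, yet finding $e_i$ takes $\Omega(d)$ examples. Replacing the points by small cubes removes the atoms. This is an instance of the separation dimension lower bound of Fine and Mansour (2007).

## 6 Monomials in a hypercube

A partition of $\{0,1\}^d$ by $m$ monomials is a function in $\mathcal G(m,d,2)$. Under a distribution with full support every point can be queried, so Theorem 2 learns it deterministically from $O(m\log(md))$ examples.

For output identification we can first group the variables by a random $\pi:[d]\to[2m^2]$, as in Lemma 5, and repeat until all the values appear. This takes $O(m\log m)$ examples in expectation. (The algorithm of Hoory and Margalit could also be used after the grouping.) Example 2 carries over to the hypercube if the slabs are replaced by subcubes defined on $m$ separate variables.

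**Corollary 1** *For $d\ge2m$ and the uniform distribution, the expected active sample complexity of output identification for partitions of $\{0,1\}^d$ by $m$ monomials is $\Theta(m\log m)$. The upper bound holds for every distribution with full support.*

Exact learning requires $\Omega(m\log d)$ queries in this range. Thus finding the outputs is strictly cheaper than learning when $d$ is superpolynomial in $m$.

## 7 Conclusion and open problems

Under a continuous product distribution, a partition into $m$ boxes in any dimension obeys the same $O(m\log(1/\epsilon))$ bound as $m$ intervals on a line. The reason is that a box in a partition carries, on average, only logarithmically many bits.

The main open problem is to achieve this bound in polynomial time. We also leave open the case of unknown marginals with atoms. Finally, can the $\log m$ term be removed from Theorem 2 when $m$ is superpolynomial in $dN$?

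## Appendix: A polynomial time algorithm

Let $g\in\mathcal G(m,d,N)$. We maintain a set of *finished* cells, which are known exactly. Let $R$ be the rest of the grid.

While $R\ne\emptyset$, choose $\sigma\in\{-1,1\}^d$ uniformly, and query the point $x\in R$ for which $(\sigma_1x_1,\dots,\sigma_dx_d)$ is lexicographically largest. This point can be computed in polynomial time by a binary search on each coordinate in turn. Indeed, a box meets $R$ if and only if its size exceeds the total size of its intersections with the finished cells.

Since $R$ is a union of cells, $x$ is the corner of its cell in direction $\sigma$. The query therefore reveals one endpoint of every side of that cell. A cell that has been hit has $\rho\le d$ unknown endpoints, all in distinct coordinates. As soon as $\rho\le8\ln(2m)$, we find them by binary searches from a known point of the cell, and the cell is finished. These searches take $O(m\log m\log N)$ queries in total.

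Consider an unfinished cell that has already been hit. The number of its unknown endpoints selected by $\sigma$ is binomial with parameters $\rho$ and $1/2$. By Hoeffding's inequality it is below $\rho/4$ with probability at most $e^{-\rho/8}\le1/(2m)$. With probability at least $1/2$ this happens for no cell. The query then either hits a new cell or multiplies the value $\rho$ of the cell it hits by at most $3/4$. Each cell accounts for $O(\log(2d))$ such queries.

**Theorem 5** *The class $\mathcal G(m,d,N)$ can be learned exactly from an expected $O(m\log d+m\log m\log N)$ membership queries, in expected time polynomial in $m$, $d$ and $\log N$.*

Applied to the quantile grid of Sect. 5.2, this gives a polynomial time output identification algorithm for the uniform distribution, with expected active sample complexity $O(m\log m\log(1/\epsilon))$.

## References

- Ackerman, E., Barequet, G., Pinter, R. Y., & Romik, D. (2006). The number of guillotine partitions in $d$ dimensions. *Information Processing Letters*, 98(4), 162–167.
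- Aharoni, R., & Linial, N. (1986). Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *Journal of Combinatorial Theory, Series A*, 43, 196–204.
- Beimel, A., & Kushilevitz, E. (1998). Learning boxes in high dimension. *Algorithmica*, 22, 76–90.
- Black, H., Mazumdar, A., Saha, B., & So, G. (2026). Query complexity of learning axis-aligned partitions. arXiv:2610.35495.
- Bonichon, N., Muller, T., & Tanasa, A. (2025). Higher dimensional floorplans and Baxter $d$-permutations. arXiv:2504.01116.
- Fine, S., & Mansour, Y. (2007). Active sampling for multiple output identification. *Machine Learning*, 69, 213–228.
- Fischer, E., Kindler, G., Ron, D., Safra, S., & Samorodnitsky, A. (2004). Testing juntas. *Journal of Computer and System Sciences*, 68(4), 753–787.
- Hegedüs, T. (1995). Generalized teaching dimensions and the query complexity of learning. In *Conference on computational learning theory (COLT)*.
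- Hoory, S., & Margalit, O. (2008). Finding the rare cube. In *Algorithmic learning theory (ALT)*.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 285–318.
- Sander, J., Rabich, A., Mahling, N., Maurer, F., Heller, J., Wang, Q., Eisenbarth, T., & Oswald, D. (2026). TrEEStealer: stealing decision trees via enclave side channels. arXiv:2604.18716.
- Tramèr, F., Zhang, F., Juels, A., Reiter, M. K., & Ristenpart, T. (2016). Stealing machine learning models via prediction APIs. In *USENIX security symposium*.
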